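# Traffic Engineering with Elastic Traffic Can Collapse at Arbitrarily Small Load

Claude

*Autonomous unpublished manuscript*

**Abstract**—A service provider chooses its routing from measured traffic, and congestion control adapts that traffic to the routing. With permanently backlogged users, this loop never lowers network utility. We study the same loop with finite transfers, assuming Poisson arrivals, exponential sizes, α-fair rates and exact measurements. The provider minimizes either maximum link utilization, lexicographically, or a barrier cost such as M/M/1 delay. Users with no measured traffic take fewest-hop paths. For every ε > 0, we give a network and a load that a fixed routing carries at utilization at most ε, but on which the loop is unstable for every fixed measurement window, with updates at least once per window. The number of unfinished transfers tends to infinity almost surely, and with positive probability at most a fraction ε of the offered load is delivered. We then show that averaging over the entire past makes the loop stable on every network, at every load strictly within capacity and with arbitrary update times. Finally, for α > 1, the utilization objective and regular measurement schedules, a network-independent fraction of capacity is guaranteed if and only if the window grows linearly with time.

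## I. INTRODUCTION

An internet service provider engineers its traffic in a loop. It records how much each source-destination pair has recently sent, solves a multicommodity flow problem for this traffic matrix, and installs the resulting routing [2]. When traffic is elastic, the recorded matrix is only what the previous routing let through. Lim and Tang [1] analyze this loop for users with infinite backlog. They show that it never lowers network utility and conclude that it is stable, although capacity constraints can freeze it at a suboptimal point. Our subject is *what becomes of this stability when transfers are finite, so that traffic held back today must be carried later*.

Each layer, taken alone, then does all that could be asked. Given the true offered load, the network layer finds a routing that carries it whenever one exists. Given such a routing with some capacity to spare, the transport layer keeps the number of unfinished transfers stochastically bounded. We ask whether the two layers keep this property when each reacts to the other.

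On the congestion control side, stability under a fixed routing was proved by de Veciana, Lee and Konstantopoulos [3] and by Bonald and Massoulié [4]. Shah, Tsitsiklis and Zhong [5] obtained exponential tail bounds, and Egorova, Borst and Zwart [6] described overload. If end hosts control their rates on all paths jointly, the whole multicommodity region is attained [7], [8], while uncoordinated parallel connections can lose part of it [8]. In none of these models is the routing computed from measured throughput.

On the traffic engineering side, Anderson and Anderson [9] and He et al. [10], [11] studied the loop for a fixed population of users, with largely favorable conclusions. Shortest-path routing on congestion prices can oscillate [12], but that mechanism involves neither traffic matrices nor splitting. Recent systems work concentrates on re-optimizing faster [13], [14]. The closest precedents for our negative result come from queueing theory. Kumar and Seidman [15] showed that clearing policies can pass a growing backlog around a cycle, and Bramson [16] showed that FIFO networks can be unstable at arbitrarily small load. We borrow the idea of an expanding cycle from them and build it from the frozen routing in Example 2 of [1].

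Section II gives the model, which has Poisson arrivals, exponential sizes, α-fair rates, exact measurements and the two kinds of objective named in [1]. In Section III, we construct a network in which backlogged users lock others onto narrow paths. In Section IV, we prove that it collapses at arbitrarily small load for every fixed or regular sublinear window, with updates at least once per window. In Section V, we show that measuring over the entire past gives stability at every load strictly within capacity, with no change to congestion control, feedback or objective. In Section VI, we show for α > 1 and the utilization objective that linear growth is exactly what a regular window needs for a network-independent guarantee. Section VII concludes.

## II. MODEL FORMULATION

We use $i,j$ for users and $l$ for links. A hat marks a measured quantity. We write $|n|=\sum_i n_i$ and $(s)_+=\max(s,0)$.

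The network model is that of [1]. There are $L$ links with capacities $c_l$ and $N$ users, each with a finite set of paths. The link-path incidence matrix is $H$, and the traffic engineer chooses the matrix $Q$ of split ratios. The entry $R_{li}$ of $R=HQ$ is the fraction of user $i$'s traffic on link $l$. For a rate vector $x$, put

$$u(Q,x)=\max_l \frac{(HQx)_l}{c_l},\qquad u^*(x)=\min_Q u(Q,x).$$

Both functions are monotone and Lipschitz in $x$, uniformly in $Q$.

The traffic model is that of [3], [4]. Transfers of user $i$ arrive as a Poisson process of rate $\mu_i\rho_i$ and have exponential sizes of mean $1/\mu_i$. Thus $\rho_i>0$ is the offered load. Let $n_i(t)$ be the number of unfinished transfers, $x_i(t)$ their total rate, and $Z_i(t)=\int_0^t x_i$. Then

$$n_i(t)=n_i(0)+A_i(t)-S_i(Z_i(t)), \tag{1}$$

where $A_i$ and $S_i$ are independent Poisson processes of rates $\mu_i\rho_i$ and $\mu_i$.

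A user is *active* if $n_i>0$, and inactive users have rate zero. Fix $\alpha>0$ and weights $\kappa_i>0$, and let $U'(s)=s^{-\alpha}$. At each instant, congestion control selects the α-fair rates [17]:

$$\text{(NUM)}\qquad \max_{x\ge0}\ \sum_{i:\,n_i>0}\kappa_i n_i^\alpha U(x_i)\quad\text{s.t.}\quad Rx\le c .$$

There are prices $p_l\ge0$, positive only on saturated links, such that

$$\kappa_i(n_i/x_i)^\alpha=\sum_l R_{li}p_l\quad\text{for every active } i. \tag{2}$$

Concavity also gives, for every $x'>0$ with $Rx'\le c$,

$$\sum_i\kappa_i(n_i/x_i')^\alpha(x_i-x_i')\ge0. \tag{3}$$

The engineer updates $Q$ at deterministic times $0<t_1<t_2<\cdots$ tending to infinity. At time $t_k$, it measures

$$\hat x=\frac{Z(t_k)-Z(t_k-W_k)}{W_k}$$

over a window of length $W_k\in(0,t_k]$. Averaging the path flows shows that $u^*(\hat x)\le1$. Among the routings with $f=HQ\hat x\le c$, the engineer optimizes one of two objectives.

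- **(TE-U)** Minimize the largest utilization $f_l/c_l$, then the second largest, and so on.
- **(TE-D)** Minimize $\sum_l\varphi(f_l/c_l)$, omitting links that are saturated under all these routings. Here $\varphi:[0,1)\to[0,\infty)$ is increasing, strictly convex, differentiable and unbounded. M/M/1 delay is the case $\varphi(s)=s/(1-s)$.

A user with $\hat x_i=0$ enters neither objective and is put on a path with the fewest links. Other ties may be broken in any way that does not depend on the future.

A schedule is *regular* if $W_k=W(t_k)$, where $W(t)\le t$ is nondecreasing, $W(t)/t$ is nonincreasing, and $t_{k+1}-t_k\le W_k$. Its *memory* is $\beta=\lim_{t\to\infty} W(t)/t$. A *fixed window* is the case $W(t)=\min(t,T)$, which has memory zero. This includes the practice of re-optimizing every $T$ time units for the traffic of the last period.

We call the loop *stable* if $Z(t)/t\to\rho$ almost surely and, for some constants $C_1,C_2>0$ and all $s$,

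$$\limsup_{t\to\infty}\Pr\big(|n(t)|>s\big)\le C_1e^{-C_2s}. \tag{4}$$

No routing policy is stable if $u^*(\rho)>1$. Every fixed routing with $u(Q,\rho)<1$ is stable [4], [5].

The essential difference from [1] is that the weights $n_i^\alpha$ now depend on past service. A user that has been held back later sends faster than its offered load, and the engineer treats that rate as demand.

## III. CURRENT INTERACTION AS A LOCK

We begin with the mechanism in its simplest form.

**Example 1.** (A lock leaves a backlog behind) User 1 has a single path, a link of capacity 1. User 2 can take that link or a private link of capacity $\theta<\rho_2$. Suppose both are backlogged and user 2 is on its private link. Only one routing carries the measurement $(1,\theta)$, so the engineer changes nothing, as in [1, Example 2]. The lock opens when user 1 finishes. By then, user 2 has a backlog proportional to the duration of the lock.

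We now arrange for the released users to lock out everyone else in turn. Given $0<\varepsilon\le1$, let

$$a=10^{-4}\varepsilon,\qquad \theta=\frac{\varepsilon a}{200},\qquad M=4+\Big\lceil\frac{10}{\varepsilon a}\Big\rceil .$$

There are $M$ *stages*, indexed modulo $M$. Each stage has three users in two *groups*: a single *timer* with load $a$, and a pair of *guards* with load $1.3a$ each. All $\kappa_i$ and $\mu_i$ equal 1. Each group $J$ has a set of *targets* and a number $C_J$:

| Group $J$ | Targets | $C_J$ |
|---|---|---|
| timer of stage $k$ | the users of stage $k+1$ | $1.1$ |
| guards of stage $k$ | all users outside stages $k-1,k,k+1$ | $2$ |

We say that $J$ *controls* its targets. For each group $J$ and each target $i$, there is a *gate* $(J,i)$, which is a chain of $m=\lceil2/\theta\rceil$ links of capacity $C_J$.

Every user $i$ has two paths. Both begin with a private access link of capacity 1, followed by all the gates of $i$'s own group.

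- The *narrow* path then takes one private link of capacity $\theta$.
- The *wide* path instead takes the gates $(J,i)$ of all groups $J$ that control $i$.

Joining consecutive links by uncapacitated connectors realizes this incidence matrix in a directed graph. Sending everyone on the wide path gives utilization at most $3a\le\varepsilon$.

If user $i$ sends a fraction $q_i$ on its wide path, define its *quota* as

$$w_i=\frac{\theta q_i}{1-q_i}\in[0,\infty].$$

The narrow link enforces $x_i\le\theta+w_i$ and $q_ix_i\le w_i$. Write $X_J=\sum_{j\in J}x_j$, so that gate $(J,i)$ carries $X_J+q_ix_i$. We first describe how the engineer sets quotas.

**Lemma 1.** *For either objective there is $v\in(0,1)$ such that, at every update and for every user $i$:*

*(a) $\theta+w_i\ge\hat x_i$;*

*(b) $w_i\le C_J-\hat X_J$ for every $J$ that controls $i$;*

*(c) if $\hat X_J\le(C_J-1)/2$ for every $J$ that controls $i$, then $\theta+w_i\ge\hat x_i/v$.*

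*Proof:* If $\hat x_i=0$, then $w_i=0$ and all claims hold. Otherwise, let $\nu=(1-q_i)\hat x_i/\theta\le1$ be the utilization of the narrow link under $\hat x$. Let $\nu_J=(\hat X_J+q_i\hat x_i)/C_J$ be that of gate $(J,i)$.

We claim that $q_i>0$ implies $\nu\ge\nu_J$ for every controlling $J$. If $\nu<\nu_J$, we can move a little traffic from the wide path to the narrow path. This improves (TE-U). It also shows that none of the affected links is omitted from (TE-D), and it improves (TE-D) because $\varphi'(\nu)/\theta<m\varphi'(\nu_J)/C_J$. This proves the claim.

It follows that $q_i<1$. Hence $\hat x_i=\nu(\theta+w_i)$ and $q_i\hat x_i=\nu w_i$, and (a) follows. Part (b) is trivial if $q_i=0$. If $q_i>0$, the claim gives $\nu C_J\ge\hat X_J+\nu w_i$, so

$$w_i\le C_J-\hat X_J/\nu\le C_J-\hat X_J.$$

In (c), all $\nu_J\le21/22$, since $\hat x_i\le1$. If $\nu>0$, a little traffic can therefore be moved to the wide path. Optimality gives $\nu\le21/22$ for (TE-U), and $\varphi'(\nu)\le\theta Mm\,\varphi'(21/22)$ for (TE-D). Since $\varphi'$ is unbounded, in both cases $\nu$ is at most a constant $v<1$. ■

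Fix

$$y=\min(\theta,1-v),\qquad K=1+\lceil\ln\theta/\ln v\rceil,$$

and choose $\eta\in(0,1]$ with $4M\eta^\alpha\le y^{\max(\alpha,1)}$. A user is *closed* if its quota is at most $y$, in which case its rate is at most $2\theta$. User $j$ is *light for* user $i$ if $n_j\le\eta n_i$. We next describe what congestion control does.

**Lemma 2.** *Let $i$ be an active user of group $J$, and let $s\ge y$. Suppose that:*

- *every target of $J$ is light for $i$ or sends at most $s$ on its wide path;*
- *every group $J'$ controlling $i$ has $X_{J'}<C_{J'}-1$ or consists of users light for $i$.*

*Then $x_i=\min(1,\theta+w_i)$ or $X_J\ge C_J-s$. In particular,*

$$x_i\ge\min(h,\theta+w_i), \tag{5}$$

*where $h=1-s$ for a guard and $h=\min(1,1.1-s)$ for a timer.*

*Proof:* Suppose $x_i<\min(1,\theta+w_i)$. The access link and narrow link of $i$ then have price zero. The paths of $i$ contain at most $4M$ gates. By (2), one of them is saturated and has total price $p\ge n_i^\alpha/(4M)$.

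Suppose an active user $j$ that is light for $i$ sends a fraction $r$ of its traffic through this gate. Since $r,x_j\le1$, equation (2) gives

$$(rx_j)^{\max(\alpha,1)}\le rx_j^\alpha\le n_j^\alpha/p\le4M\eta^\alpha .$$

Thus $j$ contributes at most $y$ to the gate.

The gate cannot have the form $(J',i)$, because $J'$ would contribute less than $C_{J'}-1$ and $i$ at most 1. It is therefore a gate of $J$ whose target contributes at most $s$, so $X_J\ge C_J-s$. Inequality (5) follows because no rate exceeds 1. ■

Together, the two lemmas give the lock.

**Lemma 3.** *Suppose the current routing was computed with the guards of stage $k$ measured at total rate at least $2-y$.*

*(a) All their targets are closed. If both guards are active and the timer of stage $k-1$ is light for both, their total rate is at least $2-y$.*

*(b) Suppose also that the timer of stage $k$ was measured at rate 1. Then the users of stage $k+1$ have quotas at most $0.1$. If this timer is active and the timer of stage $k-1$ is light for it, its rate is 1.*

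*Proof:* The quota bounds come from Lemma 1(b). Apart from the timer of stage $k-1$, every group that controls stage $k$ is a pair of closed guards, with total rate at most $4\theta<1$. So Lemma 2 applies, with $s=y$ for the guards and $s=0.1$ for the timer. Its second alternative is the desired conclusion. Its first alternative gives $x_i\ge\hat x_i$ by Lemma 1(a), which suffices when it holds for the whole group. ■

By induction over updates, a lock therefore persists for as long as the activity and lightness conditions hold.

It remains to show how a released user reaches full rate. Let $I$ be an interval such that the routing at each $t\in I$ was computed from a window inside $[t-2\omega,t]$. A *block* is a subinterval of $I$ of length $4\omega$. It is *quiet for $i$* if every measurement window inside it satisfies the hypothesis of Lemma 1(c).

**Lemma 4.** *Suppose (5) holds throughout $I$ with a fixed $h\in[\theta,1]$, and $I$ contains $K$ nonoverlapping blocks quiet for $i$. Then $x_i\ge h$ from the start of the $K$th block to the end of $I$. In the second half of that block, $\theta+w_i\ge h/v$.*

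*Proof:* Suppose $x_i\ge h'$ on a subinterval of length $2\omega$, where $h'\le h$. By Lemma 1(a), (5) and induction over updates, this bound holds until the end of $I$.

The bound with $h'=\theta$ holds from the start. If a bound $h'$ holds throughout a quiet block, Lemma 1(c) gives $\theta+w_i\ge h'/v$ in its second half. The bound then improves to $\min(h,h'/v)$. It equals $h$ after $K-1$ quiet blocks, and the $K$th gives the last claim. ■

## IV. COLLAPSE AT ARBITRARILY SMALL LOAD

A timer has less to send than its guards, so it finishes first. It releases the next stage while its guards still hold the lock on the waiting stages. We show that this handover can repeat forever.

Put $\delta=10^{-7}a\eta$ and $\beta_0=\delta^2/(16K)$. Consider a regular schedule with memory at most $\beta_0$. For a time $E$, write $\omega=W(2E)$. There is $E_0\ge2t_1$ such that

$$(2E)^{2/3}+4K\omega\le\delta^2E\qquad\text{for all }E\ge E_0. \tag{6}$$

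Updates in $[E/2,2E]$ have windows of length between $\omega/4$ and $\omega$. The routing at any $t$ in this range was computed from a window inside $[t-2\omega,t]$.

Suppose $n_i(E_0)\le\rho_iE_0$ for all $i$, and define the smoothed backlog

$$b_i(t)=n_i(E_0)+\int_{E_0}^t(\rho_i-x_i(s))\,ds\ \le\ \rho_it .$$

By (1) and the law of the iterated logarithm, we may enlarge $E_0$ so that the event

$$|n_i(t)-b_i(t)|\le t^{2/3}\quad\text{for all } i \text{ and all } t\ge E_0 \tag{7}$$

has probability at least $1/2$, given any history up to $E_0$.

We say that stage $k$ is *due* at time $E\ge E_0$ if:

- **(D1)** The guards of stage $k-1$ have total rate at least $2-y$ on $[E-\delta^2E,E)$, and each has $0.1aE\le b_i(E)\le0.5aE$.
- **(D2)** The timer of stage $k-1$ and the users of stage $k-2$ have $b_i(E)\le\delta E$.
- **(D3)** The users of stage $k$ have $b_i(E)\ge\rho_iE-0.15aE$.

**Lemma 5.** *Assume (7), and let stage $k$ be due at $E$. Then (D1) and (D2) hold for stage $k+1$ at a time $E'$ with*

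$$0.84aE\le E'-E\le1.01aE.$$

*During $[E,E')$, the users of stage $k+1$ have quotas at most $0.1$, and all users outside stages $k-2,\dots,k+1$ are closed.*

*Proof:* Let $\Delta=10^4\delta E$. Then $\Delta\le0.001aE$ and $a\Delta\le\delta E$.

*Step 1: Stage $k$ takes over during $I=[E,E+\Delta]$.* Throughout $I$, each of the four users in (D2) has at most $4\delta E$ transfers. The guards of stage $k-1$ and the users of stage $k$ each have at least $aE/20$. So the former are light for the latter.

By (D1) and Lemma 3(a), the guards of stage $k-1$ keep their lock throughout $I$. All users outside stages $k-2,k-1,k$ are therefore closed. Lemma 2 with $s=y$ now applies to stage $k$. It gives (5) with $h=1-y$ for the guards and $h=1$ for the timer.

During $I$, each user in (D2) sends a volume

$$b_i(E)+\rho_i\Delta-b_i(E+\Delta)\le3\delta E.$$

Cut $I$ into $\lfloor2500\,\delta E/\omega\rfloor$ blocks and a remainder. The four users together send more than $\omega/80$ in at most $960\,\delta E/\omega$ blocks. In any other block, every window measures their total rate as at most $1/20$. All other groups controlling stage $k$ are closed guards, so such a block is quiet for stage $k$. By (6), there are at least $K$ such blocks.

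By Lemma 4, the timer of stage $k$ reaches rate 1 and keeps it. On an interval of length $2\omega$, both guards have $\theta+w_i\ge(1-y)/v\ge1$. Their total rate there is at least $2-y$ by Lemma 2, and it stays so by Lemma 3(a). Hence, during the last $2\omega$ time units of $I$,

$$\text{the timer of stage } k \text{ has rate } 1 \text{ and its guards have total rate at least } 2-y. \tag{8}$$

*Step 2: Stage $k$ holds the lock while stage $k-1$ drains.* Let $b$ be the smoothed backlog of the timer of stage $k$ at $E+\Delta$. Define

$$E'=E+\Delta+\frac{b-\delta E}{1-a}.$$

This is the time at which that backlog reaches $\delta E$ if the timer is served at rate 1. Since $0.85aE-\Delta\le b\le a(E+\Delta)$, we have $E'-E-\Delta\ge0.84aE$ and $E'-E\le1.01aE$. No rate exceeds 1, so until $E'$ the timer has $b_i\ge\delta E$ and the guards have $b_i\ge0.14aE$.

We prove (8) on $[E+\Delta,E')$ by induction over updates. Suppose it holds up to $\tau$, which is $E+\Delta$ or an update time. Let $\tau'$ be the next update or $E'$, whichever is earlier. By Lemma 3, throughout $[E+\Delta,\tau')$ stage $k+1$ has quotas at most $0.1$, and all users outside stages $k-1,k,k+1$ are closed.

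On this interval, the timer controlling stage $k-1$ has rate at most $2\theta$. Each pair of guards controlling stage $k-1$ has total rate at most $2(\theta+0.1)$. Hence every block is quiet for stage $k-1$, and Lemma 2 applies to its active users without any lightness assumption. Taking $s=0.1$ for its guards gives $h=0.9$. Taking $s=1$ for its timer gives $h=0.1$.

Let $t^*=E+\Delta+\delta^2E$. Suppose a user of stage $k-1$ has $b_i(t)>2\delta^2E$ at some $t\in[t^*,\tau')$. By (6) and (7), it was active throughout $[t-4K\omega,t]$. Lemma 4 then gives $x_i(t)\ge h$. Consequently,

$$b_i(t)\le\max\{2\delta^2E,\ b_i(t^*)-(h-\rho_i)(t-t^*)\},\qquad t^*\le t\le\tau'. \tag{9}$$

The timer of stage $k-1$ has $b_i\le3\delta E$ up to $t^*$. By (9), up to $\tau'$ it has at most $4\delta E$ transfers, and at most $3\delta^2E$ after time $E+2\Delta$. Each user of stage $k$ has at least $aE/20$ transfers until $E+2\Delta$, and at least $(\delta-\delta^2)E$ until $E'$. The timer of stage $k-1$ is thus light for all of them. Lemma 3 extends (8) to $[\tau,\tau')$, completing the induction.

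*Step 3: The state at $E'$.* Each guard of stage $k$ had rate at least $1-y$ during Step 2, so

$$0.1aE'\le0.14aE\le b_i(E')\le1.3aE'-0.84(1-y)aE\le0.5aE'.$$

Together with (8), this is (D1).

The timer of stage $k$ has $b_i(E')=\delta E$. The guards of stage $k-1$ have $b_i(t^*)\le0.51aE$, and $E'-t^*\ge0.83aE$. Hence (9) gives $b_i(E')\le2\delta^2E$ for all of stage $k-1$. This is (D2). The quota bounds were established in Steps 1 and 2. ■

We can now prove the main result.

**Theorem 6.** *Let $0<\varepsilon\le1$. The network of Section III has $O(\varepsilon^{-2})$ users, two paths per user, and a load that a fixed routing carries at utilization at most $\varepsilon$. For every $\alpha>0$ and either objective, there is $\beta_0>0$ with the following property. Under every regular schedule with memory at most $\beta_0$, and from every initial state,*

$$\limsup_{t\to\infty}\frac1t\sum_iZ_i(t)\le\varepsilon\sum_i\rho_i$$

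*with positive probability. For a fixed window of any length, $|n(t)|\to\infty$ almost surely.*

*Proof:* Consider the event that the only arrivals and departures before $E_0$ are the following.

1. All initial transfers depart before $E_0/2$.
2. Each guard of stage 0 receives $\lfloor0.3aE_0\rfloor$ transfers during $[E_0/2,(1-2\delta^2)E_0]$.
3. Each user of stages $1,\dots,M-2$ receives $\lfloor\rho_iE_0\rfloor$ transfers during $[(1-\delta^2)E_0,E_0]$.

All jump rates are bounded above. A nonempty network saturates some link, so its total departure rate is at least $\theta$. The probability of this event thus has a positive lower bound that depends on the initial state only through $|n(0)|$.

On this event, the guards of stage 0 are the only active users during $[(1-2\delta^2)E_0,(1-\delta^2)E_0]$. As in Step 1, Lemmas 2 and 4 bring their total rate to at least $2-y$. The timer of stage $M-1$ is empty, so Lemma 3(a) preserves this rate until $E_0$. Hence stage 1 is due at $E_0$.

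Assume (7) as well. We show by induction that the stages become due in cyclic order forever. Suppose stage $k$ is due at $E$, and call the interval $[E,E')$ of Lemma 5 round $k$. Only (D3) remains to be checked for a user $i$ of stage $k+1$. Put $D_i(t)=\rho_it-b_i(t)$, so that $\dot D_i=x_i$.

If $k+1\le M-2$, this user has been closed from $E_0$ until $E$, and $D_i(E_0)\le1$. Otherwise, it was closed during the $M-4$ rounds before round $k$. These began at a time

$$E''\le E(1+0.84a)^{-(M-4)}\le E/100,$$

at which $D_i(E'')\le\rho_iE''+E^{2/3}\le0.02aE$. In both cases,

$$D_i(E')\le0.02aE+2\theta E'+0.1(E'-E)\le0.15aE',$$

which is (D3).

The rounds cover $[E_0,\infty)$. In each round, all but twelve users are closed, so the total rate is at most $12+6M\theta$. The offered load is $3.6aM$. The ratio of the two is less than $\varepsilon/2$, which proves the first claim. On the same event, $|n(t)|$ grows linearly.

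For a fixed window of length $T$, the argument applies with $\omega=T$ and the origin moved to any sufficiently late time $t$. The constant $E_0$ can be chosen independently of $t$. So the conditional probability of $\{|n|\to\infty\}$, given the history up to $t$, is at least a positive function of $|n(t)|$. By Lévy's zero-one law, this probability tends to zero on almost every path on which $|n|\not\to\infty$. Such a path returns to some finite set at arbitrarily late times, where the probability is bounded away from zero. These paths therefore form a null set. ■

*Remark.* In this network, the fixed all-wide routing satisfies $u(Q,x)\le2\max_ix_i\le2u^*(x)$ for every $x$. Re-optimization thus destabilizes a network in which one routing is within a factor of two of optimal for all traffic matrices. The proof starts the cycle with an unlikely burst, and it gives no practical bound on the time until collapse.

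## V. MODIFYING THE MEASUREMENT

The lock requires a measured matrix that nearly fills the network. When $u^*(\rho)<1$, a long window can record such a matrix only if it begins with a backlog. This suggests measuring from the beginning. The engineer may still underestimate the load of the users that it throttles, and we must show that this error corrects itself.

We return to a general network with $u^*(\rho)<1$. Rates are bounded, so (1) gives, almost surely,

$$n_i(t)=\mu_i(\rho_it-Z_i(t))+O(t^{2/3}). \tag{10}$$

Put $z=Z/t$, $g_i=\kappa_i(n_i/t)^\alpha$ and $\gamma=\min(\alpha,1)/3$. Then

$$t\dot z=x-z,\qquad z_i\le\rho_i+o(1),\qquad g_i=\kappa_i\mu_i^\alpha(\rho_i-z_i)_+^\alpha+O(t^{-\gamma}). \tag{11}$$

Fix $u_1\in(u^*(\rho),1)$. There is $u_2<1$ such that every $\hat x$ with $u^*(\hat x)\le u_1$ is routed at utilization at most $u_2$. For (TE-U), take $u_2=u_1$. For (TE-D), note that the optimal cost is at most $L\varphi(u_1)$. Fix $u_3\in(u_2,1)$.

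The next lemma is the argument of [4], [5], applied to a changing routing.

**Lemma 7.** *If the measurements $\hat x$ converge to $\rho$ almost surely, then (4) holds.*

*Proof:* Call $Q$ good if $u(Q,\rho)\le u_3$. Almost surely, all routings are eventually good. Let

$$\|n\|=\Big(\sum_i\kappa_i\mu_i^{-1}\rho_i^{-\alpha}n_i^{\alpha+1}\Big)^{1/(\alpha+1)}.$$

As $\|n\|\to\infty$, its drift is

$$\|n\|^{-\alpha}\sum_i\kappa_i(n_i/\rho_i)^\alpha(\rho_i-x_i)+o(1).$$

Under a good routing, (3) with $x'=\rho/u_3$ bounds this by a negative constant outside a finite set. Jumps and jump rates are bounded. For small $\zeta>0$, the function $\Psi=e^{\zeta\|n\|}$ therefore has drift at most $-d\Psi+d'$ under good routings, with $d,d'>0$.

Let $\tau$ be the first time from $T$ on at which the routing is not good. Dynkin's formula gives

$$\mathbb E\big[\Psi(n(t));\,\tau>t\big]\le e^{-d(t-T)}\,\mathbb E\,\Psi(n(T))+d'/d .$$

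Hence $\limsup_t\Pr(\|n(t)\|>s)\le\Pr(\tau<\infty)+(d'/d)e^{-\zeta s}$. Letting $T\to\infty$ proves (4). ■

**Theorem 8.** *Suppose $W_k/t_k\to1$, with update times $t_k\to\infty$ spaced arbitrarily. For every network, every $\alpha>0$ and either objective, the loop is stable whenever $u^*(\rho)<1$.*

*Proof:* Fix a sample path satisfying (10). Constants may depend on this path.

We first bound $z$ away from zero. A link with positive price is saturated, so some user $j$ has $R_{lj}x_j\ge c_l/N$. Both $R_{lj}$ and $x_j$ are then bounded below, and (2) gives $p_l=O(|n|^\alpha)$. Applying (2) again, $x_i$ is at least a positive constant times $n_i/|n|$. For large $t$, the rate $x_i$ is thus bounded below whenever $z_i\le\rho_i/2$. Since $t\dot z_i=x_i-z_i$, we obtain $\liminf z_i>0$.

At the updates, $\hat x-z(t_k)\to0$. For large $k$, (11) gives $u^*(\hat x)\le u_1$, and so $u(Q,z(t_k))\le u_3$. For $t\in[t_k,t_{k+1})$, the vector $z(t)$ is an average of $z(t_k)$, with weight $t_k/t$, and of rates feasible under $Q$. Therefore

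$$u(Q,z(t))\le1-\sigma(t),\qquad \sigma(t)=(1-u_3)\,t_k/t .$$

We may apply (3) with $x'=(1+\sigma)z$ to get

$$\sum_ig_iz_i^{-\alpha}(x_i-z_i)\ge\sigma\sum_ig_iz_i^{1-\alpha}. \tag{12}$$

Now take the potential that describes overload under a fixed routing in [6]:

$$V=\sum_i\kappa_i\mu_i^\alpha\int_{z_i}^{\infty}\Big(\frac{(\rho_i-s)_+}{s}\Big)^\alpha ds .$$

By (11) and (12), for almost all large $t$,

$$t\dot V\le-\sigma\sum_i\kappa_i\mu_i^\alpha(\rho_i-z_i)_+^\alpha z_i^{1-\alpha}+O(t^{-\gamma})\le-d\,\sigma V+O(t^{-\gamma}).$$

The last inequality holds for some $d>0$ because $z$ is bounded away from zero.

The error $t^{-1-\gamma}$ is integrable. On the other hand,

$$\int_{t_1}^\infty\frac{\sigma(t)}{t}\,dt=(1-u_3)\sum_k\Big(1-\frac{t_k}{t_{k+1}}\Big)=\infty,$$

since $\prod_kt_k/t_{k+1}=0$. Grönwall's inequality gives $V\to0$. With (11), this yields $z\to\rho$ and hence $\hat x\to\rho$. Lemma 7 completes the proof. ■

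*Remark.* The engineer in Theorem 8 needs only cumulative traffic counts. It does not know $\alpha$, the weights, the prices or the number of transfers.

## VI. PARTIAL MEMORY

Between the last two results lie windows that cover a fixed fraction of the past. We treat these for $\alpha>1$, which includes the value $\alpha=2$ commonly used to model TCP.

**Theorem 9.** *For every $\alpha>1$ there is $c_\alpha\in(0,1)$ with the following property. Under (TE-U) and any regular schedule with memory $\beta>0$, the loop is stable on every network whenever*

$$u^*(\rho)\le c_\alpha\,\beta^{2\alpha/(\alpha-1)}.$$

*Proof:* Fix a sample path satisfying (10), and put

$$F(t)=\sum_{i:\,n_i>0}g_ix_i^{1-\alpha},\qquad B(t)=\sum_ig_i\rho_i^{1-\alpha}.$$

For $\alpha>1$, (NUM) minimizes $F$. A small constant vector is feasible under every routing, so $F$ is bounded for $t\ge1$.

Let $t\in[t_k,t_{k+1})$ be large. Regularity gives $W_k\ge\beta t_k$ and $t\le2t_k$. Thus $\hat x\le2\rho/\beta$. With $\xi=2u^*(\rho)/\beta$, the vector $\hat x/\xi$ is feasible under the chosen routing. Hence

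$$F(t)\le\xi^{\alpha-1}\sum_ig_i(t)\,\hat x_i^{1-\alpha}. \tag{13}$$

Users with $\hat x_i\ge\rho_i/2$ contribute at most $(2\xi)^{\alpha-1}B(t)$ to the right side. For any other user, consider $I=[t_k-W_k/4,t_k]$. By (10), every $s\in I$ satisfies

$$n_i(s)\ge\mu_i\rho_i\big(\tfrac34-\tfrac12\big)W_k-O(t^{2/3})\ge\mu_i\rho_i\beta s/5 .$$

Since $n_i(t)\le2\mu_i\rho_it$, this gives $g_i(t)\le(10/\beta)^\alpha g_i(s)$.

The mean of $x_i$ over $I$ is positive and at most $4\hat x_i$. By Jensen's inequality, $\hat x_i^{1-\alpha}$ is at most $4^{\alpha-1}$ times the mean of $x_i^{1-\alpha}$ over $I$. Moreover, $I\subset[t/3,t]$, and its length is at least $\beta t/8$. Substituting in (13),

$$F(t)\le(2\xi)^{\alpha-1}B(t)+(4\xi)^{\alpha-1}\Big(\frac{10}\beta\Big)^\alpha\frac8\beta\int_{t/3}^tF(s)\frac{ds}s .$$

For small enough $c_\alpha$, the first coefficient is at most $1/3$ and the second is at most $1/(3\ln3)$. Integrating against $dt/t$ and exchanging the order of integration gives

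$$\int_1^TF\,\frac{dt}t\le\frac12\int_1^TB\,\frac{dt}t+O(1). \tag{14}$$

Now let

$$V=\frac1{\alpha+1}\sum_i\kappa_i\mu_i^\alpha\rho_i^{-\alpha}(\rho_i-z_i)_+^{\alpha+1}.$$

Convexity of $s^{1-\alpha}$ gives $\sum_ig_i\rho_i^{-\alpha}(x_i-\rho_i)\ge(B-F)/(\alpha-1)$. By (11),

$$t\dot V\le-\frac{B-F}{\alpha-1}-(\alpha+1)V+O(t^{-\gamma}).$$

With (14), this implies $\int_1^\infty V\,dt/t<\infty$. Since $V$ is Lipschitz in $\ln t$, it tends to zero. Thus $z\to\rho$. Because $W_k\ge\beta t_k$, also $\hat x\to\rho$, and Lemma 7 applies. ■

**Corollary 10.** *Fix $\alpha>1$, the objective (TE-U) and a regular schedule. There is $u_0>0$ such that the loop is stable on every network at every load with $u^*(\rho)\le u_0$ if and only if the schedule has positive memory.*

*Proof:* Theorem 9 gives sufficiency. If the memory is zero, apply Theorem 6 with $\varepsilon=\min(u_0,1/2)$. ■

## VII. CONCLUSION

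The stability of traffic engineering with permanently backlogged users does not carry over to finite transfers. For the objectives considered here, no fixed window guarantees any positive fraction of the capacity region across all networks, while the cumulative window guarantees its entire interior. A short window can mistake the clearing of an old backlog for demand, and the routing chosen for that demand can create a larger backlog elsewhere.

The collapse result assumes exact measurements and exact optimization, and it does not rule out other finite-memory rules, such as rules that perturb the routing deliberately. We leave open whether such a rule can attain the full capacity region. We also leave open Theorem 9 for $\alpha\le1$ and the case of general transfer sizes.
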